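# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC METHOD OF FINDING OPTIMAL SUBMEASURES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper gives a short, self-contained proof of Gaivoronski's convergence theorem for a stochastic method that maximizes a concave function over measures of given mass lying between two finite measures. As in the original theorem, the gradient must be continuous from the weak topology to the uniform norm, its estimates must become exact, the noise must have bounded variance, and the ratio of the two stepsizes must tend to zero in a regular way. All the original conclusions are obtained, and the original assumption comparing the change of the gradient with the stepsize is not needed.

## CONTENTS

1. INTRODUCTION
2. TWO PROPERTIES OF THE OPTIMAL SOLUTIONS
3. CONVERGENCE OF THE STOCHASTIC METHOD
4. GRADIENTS DEPENDING ON FINITELY MANY MOMENTS

## 1. INTRODUCTION

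Gaivoronski [1] proposed a stochastic method for the problem

$$\max_H\ \Psi(H) \tag{1}$$

under the constraints

$$H^l\le H\le H^u,\qquad H(Y)=b, \tag{2}$$

where $H^l,H^u$ are given measures on a set $Y$ and $\Psi$ is concave. In the statistical application $H^u$ describes a population, $H$ is the part selected for observation, and $\Psi$ measures the information gained. The method moves the current measure towards one which equals $H^u$ where the estimated gradient exceeds a certain level, and $H^l$ elsewhere. A second, faster recursion adjusts the level from noisy observations of the mass.

The main result of [1] is its Theorem 3, on almost sure convergence of this method. Its proof uses two theorems on the structure of solutions, a lemma on coupled random processes, several martingale arguments, and a crossing argument for the values of $\Psi$. It then treats the level as tracking the solution of a moving problem. This requires a quoted estimate for the Hausdorff distance between $\varepsilon$-optimal sets and ends with a reference to the theory of nonstationary optimization. (A shorter version of [1] appeared as [2]. Its text was not available to us, and all comparisons refer to [1].)

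We know of no different proof of the theorem in its full generality. Pronzato and Wang [3] analyze a closely related method by Borkar's theorem on two time scales [4]. They assume a strictly concave criterion of an information matrix, and a directional derivative whose distribution has a density, positive at the required quantile. The theory of recursive inclusions in [5] allows discontinuous recursions, but it is finite-dimensional and takes boundedness and the existence of attractors as hypotheses.

These proofs all show that the fast variable follows a moving target. We avoid that step, and most of the others, by three observations.

(i) The method sees only the difference between the estimated gradient and the level. Adding the tail of the noise series to both removes the noise exactly.

(ii) One inequality for the Lagrangian, with an arbitrary multiplier, gives feasibility and optimality together. It needs the levels to be bounded, but not to be accurate.

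(iii) All optimal measures have the same gradient. So the gradients converge, and the levels can be studied last, against a fixed function.

The individual devices are known. Correcting an iterate by a tail of the noise is standard in stochastic approximation [6]. Summation by parts with ratios of stepsizes appears in Lemma 1 of [1], and estimates like (ii) are used to recover primal solutions from dual subgradient methods [7–9]. Constancy of the gradient on the solution set is due to Mangasarian [10]; see also [11]. The contribution here is to combine these devices in the order (i)–(iii). Only three outside facts are used: the Radon–Nikodym theorem, weak sequential compactness of bounded closed convex sets in Hilbert space, and almost sure convergence of martingales bounded in $L_2$.

Section 2 contains the notation and a lemma on optimal measures. The theorem is stated and proved in section 3. Section 4 deduces convergence of the implementable version of the method.

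## 2. TWO PROPERTIES OF THE OPTIMAL SOLUTIONS

Let $H^l\le H^u$ be measures of bounded variation on $(Y,\Xi)$ with $H^l(Y)\le b\le H^u(Y)$. They may be signed and may have atoms. Put

$$H^\Delta=H^u-H^l,\qquad m=H^\Delta(Y),\qquad \beta=b-H^l(Y)\in[0,m],$$

$$G=\{H:\ H^l\le H\le H^u\},\qquad G_b=\{H\in G:\ H(Y)=b\}.$$

The set $G_b$ is nonempty, since it contains a convex combination of $H^l$ and $H^u$. Let $\Phi$ be the set of maximizers of $\Psi$ on $G_b$.

By the Radon–Nikodym theorem, the elements of $G$ are the measures $dH=dH^l+h\,dH^\Delta$ with $0\le h\le1$. We call $h$ the density of $H$. Write $\|\cdot\|$ for the norm of $L_\infty=L_\infty(Y,\Xi,H^\Delta)$. For $p\in L_\infty$ and $H,H'\in G$ put

$$\langle p,H'-H\rangle=\int_Y p\,(h'-h)\,dH^\Delta,\qquad\text{so that}\quad |\langle p,H'-H\rangle|\le m\|p\|. \tag{3}$$

Let $\Gamma(c,p)\in G$ be the measure whose density is the indicator of $\{p>c\}$.

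As in [1], $H^k\to H$ means that $\langle p,H^k-H\rangle\to0$ for all $p\in L_\infty$. This is weak convergence of the densities in $L_2(H^\Delta)$, where they form a bounded closed convex set. Hence every sequence in $G$ has a subsequence converging in $G$. Its accumulation points are exactly the limits of such subsequences, because the weak topology is metrizable on bounded subsets of a separable Hilbert space.

Throughout, $\Psi$ is finite and concave on $G$, and each $H\in G$ has a gradient $g(H)=g(\cdot,H)\in L_\infty$ such that

$$\Psi(H+t(H'-H))=\Psi(H)+t\langle g(H),H'-H\rangle+o(t),\qquad t\downarrow0, \tag{4}$$

for each $H'\in G$. Concavity then gives

$$\langle g(H'),H'-H\rangle\le\Psi(H')-\Psi(H)\le\langle g(H),H'-H\rangle. \tag{5}$$

The first part of the following lemma is Mangasarian's observation in our setting. The second is the classical Neyman–Pearson argument.

**LEMMA 1.** Let $H^*\in\Phi$ and $g^*=g(H^*)$. Then

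1) $g(H')=g^*$ in $L_\infty$ for every $H'\in\Phi$.

2) If a number $c$ satisfies

$$H^\Delta\{g^*>c\}\le\beta\le H^\Delta\{g^*\ge c\}, \tag{6}$$

then for $A\in\Xi$

$$H^*(A)=\begin{cases}H^u(A)&\text{if } A\subset\{g^*>c\},\\ H^l(A)&\text{if } A\subset\{g^*<c\}.\end{cases} \tag{7}$$

**PROOF.** By (4) and optimality,

$$\langle g^*,H-H^*\rangle\le0\qquad\text{for all } H\in G_b. \tag{8}$$

1\. Put $d=g(H')-g^*$ and take any $H\in G$. Since $\Psi(H')=\Psi(H^*)$, inequalities (5) and (8) give, for $0<t\le1$,

$$\Psi(H'+t(H-H'))-\Psi(H')\le\langle g^*,H'-H^*\rangle+t\langle g^*,H-H'\rangle\le t\langle g^*,H-H'\rangle .$$

Dividing by $t$ and letting $t\downarrow0$, we get $\langle d,H-H'\rangle\le0$. Exchanging $H'$ and $H^*$ gives $\langle d,H^*-H\rangle\le0$. Also $\langle d,H'-H^*\rangle\le0$ by (5). Therefore

$$\int_Y|d|\,dH^\Delta=\langle d,\Gamma(0,d)-H'\rangle+\langle d,H'-H^*\rangle+\langle d,H^*-\Gamma(0,-d)\rangle\le0 .$$

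2\. By (6), some $H\in G_b$ has a density $h$ equal to $1$ on $\{g^*>c\}$, to $0$ on $\{g^*<c\}$, and to a constant on $\{g^*=c\}$. The measures $H$ and $H^*$ have equal mass, so (8) gives

$$0\ge\langle g^*-c,H-H^*\rangle=\int_Y|g^*-c|\,|h-h^*|\,dH^\Delta .$$

Thus $h^*=h$ almost everywhere on $\{g^*\ne c\}$, which is (7). ∎

## 3. CONVERGENCE OF THE STOCHASTIC METHOD

The method of [1] imitates (7), using an estimate $f_s$ of the current gradient and a trial level $c^s$. On average, the level is raised when the resulting measure is too heavy and lowered when it is too light.

Choose $H^0\in G$, a number $c^0$, and stepsizes $0\le\alpha_s\le1$, $\rho_s>0$. At step $s$, given $f_s\in L_\infty$, put

$$\bar H^s=\Gamma(c^s,f_s),\qquad v_s=\bar H^s(Y)-b,$$

$$H^{s+1}=(1-\alpha_s)H^s+\alpha_s\bar H^s, \tag{9}$$

$$c^{s+1}=c^s+\rho_s\xi^s,\qquad E(\xi^s\mid\mathcal F_s)=v_s. \tag{10}$$

Here $(\mathcal F_s)$ is any filtration to which $(c^s)$ is adapted; in [1] it is generated by $c^0,\dots,c^s$. Conditions on random sequences are understood to hold almost surely. Write $r_s=\alpha_s/\rho_s$.

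**THEOREM 1.** Consider the method (9)–(10) under these conditions:

1. $H^l$ and $H^u$ have bounded variation, and $H^l(Y)\le b\le H^u(Y)$.

2. $\Psi$ is finite and concave on $G$ and satisfies (4).

3. $\|g(H^k)-g(H)\|\to0$ for any sequence $H^k\to H$ in $G$, and the iterates satisfy $\delta_s=\|g(H^{s+1})-g(H^s)\|\to0$.

4. $\|f_s-g(H^s)\|\to0$ and $\sup_s\|f_s\|<\infty$.

5. $\sum\alpha_s=\infty$, $\ \sum\rho_s^2<\infty$, $\ r_s\to0$, and $E((\xi^s-v_s)^2\mid\mathcal F_s)\le M$ for a constant $M$.

6. At least one of the following holds:

   (i) $r_{s+1}\le r_s$ for all $s$;

   (ii) $\alpha_s>0$ and $(r_{s-1}-r_s)/\alpha_s\to0$;

   (iii) $\sum|r_{s+1}-r_s|<\infty$.

Then $\Phi$ is nonempty, and with probability 1:

1) $\Psi(H^s)\to\max_{G_b}\Psi$, $\ H^s(Y)\to b$, and every accumulation point of $H^s$ lies in $\Phi$.

2) $\|f_s-g^*\|\to0$, where $g^*$ is the common value of $g$ on $\Phi$. The sequence $c^s$ is bounded, and for each of its accumulation points $c^*$, every $H^*\in\Phi$ has the form (7) with $c=c^*$.

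This contains Theorem 3 of [1]. That theorem also assumes $\delta_s/\rho_s\to0$ and concavity on a neighborhood of $G$. It asserts (7) for some $H^*\in\Phi$, and convergence of $f_s$ along a subsequence. Its remaining assertion, that $H^l\le H^*\le H^u$ on $\{g^*=c^*\}$, holds because $H^*\in G$.

Two slips of notation in the statement in [1] have been corrected. The bounds $H^u,H^l$ appear there as $H^+,H^-$. Also, the maximum is written over $G$, although $G_b$ is meant: otherwise the two limits in 1) would be incompatible for $\Psi(H)=H(Y)$ and $b<H^u(Y)$.

The proof uses one elementary fact about real sequences. Below, $o(\alpha_s)$ denotes $\alpha_s$ times a sequence tending to zero.

**LEMMA 2.**

1) Let $t_s\ge0$ and $x_{s+1}\le\max\{a,\,x_s-t_s\}$ for all $s\ge N$. Then $x_s$ is bounded above. If also $\sum t_s=\infty$, then $\limsup x_s\le a$.

2) Let $0\le\alpha_s\le1$, $\sum\alpha_s=\infty$ and $x_{s+1}\le(1-\alpha_s)x_s+o(\alpha_s)$. Then $\limsup x_s\le0$.

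**PROOF.** By induction, $x_n\le\max\{a,\,x_N-t_N-\dots-t_{n-1}\}$, which gives 1). In 2), for any $a>0$ and all large $s$,

$$x_{s+1}\le(1-\alpha_s)x_s+a\alpha_s/2\le\max\{a,\,x_s-a\alpha_s/2\},$$

as is seen from the cases $x_s\le a$ and $x_s>a$. Now apply 1). ∎

**PROOF OF THEOREM 1.** Note that $|v_s|\le m$. By condition 5, $\rho_s\to0$ and $\sum\rho_s=\infty$.

**1. Removing the noise.** The partial sums of $\sum\rho_s(\xi^s-v_s)$ form a martingale with second moments at most $M\sum\rho_s^2$, so the series converges almost surely. Fix an outcome for which it converges and conditions 3 and 4 hold. The rest of the proof is deterministic. Put

$$e_s=\sum_{i\ge s}\rho_i(\xi^i-v_i),\qquad z_s=c^s+e_s,\qquad p_s=f_s+e_s .$$

Since $e_s\to0$, condition 4 holds for $p_s$ as well. Since $p_s-z_s=f_s-c^s$, we have

$$\bar H^s=\Gamma(z_s,p_s),\qquad v_s=H^\Delta\{p_s>z_s\}-\beta,\qquad z_{s+1}=z_s+\rho_sv_s. \tag{11}$$

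Take $F>\sup_s\|p_s\|$. If $z_s\ge F$ then $v_s=-\beta\le0$, and if $z_s\le-F$ then $v_s=m-\beta\ge0$. Hence $\pm z_{s+1}\le\max\{F+1,\pm z_s\}$ once $m\rho_s\le1$. By Lemma 2, $z_s$ is bounded, and so is $c^s$.

**2. The Lagrangian inequality.** Fix any $H\in G_b$ and any real $\lambda$, and put

$$L_s=\Psi(H)-\Psi(H^s)+\lambda(H^s(Y)-b).$$

We claim that

$$\limsup L_s\le0. \tag{12}$$

The integrand in $\langle p_s-z_s,\bar H^s-H\rangle$ is nonnegative by (11), so $\langle p_s,\bar H^s-H\rangle\ge z_sv_s$. By conditions 3 and 4, the distances from $g(H^{s+1})$ to $p_s$ and to $g(H^s)$ tend to zero. Using (3) and both sides of (5), we obtain

$$\begin{aligned}
\Psi(H^{s+1})-\Psi(H^s)&\ge\alpha_s\langle g(H^{s+1}),\bar H^s-H^s\rangle\\
&=\alpha_s\langle p_s,\bar H^s-H\rangle+\alpha_s\langle g(H^s),H-H^s\rangle+o(\alpha_s)\\
&\ge\alpha_sz_sv_s+\alpha_s(\Psi(H)-\Psi(H^s))+o(\alpha_s).
\end{aligned}$$

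Since $H^{s+1}(Y)-b=(1-\alpha_s)(H^s(Y)-b)+\alpha_sv_s$, it follows that

$$L_{s+1}\le(1-\alpha_s)L_s-\alpha_s(z_s-\lambda)v_s+o(\alpha_s). \tag{13}$$

By (11), the bounded sequence $u_s=\frac12(z_s-\lambda)^2$ satisfies

$$r_s(u_{s+1}-u_s)=\alpha_s(z_s-\lambda)v_s+\tfrac12\alpha_s\rho_sv_s^2 .$$

The last term is $o(\alpha_s)$. Adding this identity to (13) gives

$$L_{s+1}+r_su_{s+1}\le(1-\alpha_s)L_s+r_{s-1}u_s+(r_s-r_{s-1})u_s+o(\alpha_s). \tag{14}$$

Under 6(ii), the term $(r_s-r_{s-1})u_s$ is $o(\alpha_s)$, and we put $T_s=0$. Under 6(iii), which follows from 6(i), this term is summable, and we put $T_s=\sum_{i\ge s}(r_i-r_{i-1})u_i$. In either case let $x_s=L_s+r_{s-1}u_s+T_s$. Then $x_s-L_s\to0$, and (14) reads

$$x_{s+1}\le x_s-\alpha_sL_s+o(\alpha_s)=(1-\alpha_s)x_s+o(\alpha_s).$$

Lemma 2 now gives (12).

**3. The measures and gradients.** Let a subsequence $H^{s_k}$ converge to $H^*\in G$. By (5) and condition 3, $\Psi(H^{s_k})\to\Psi(H^*)$. So (12) yields

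$$\Psi(H)-\Psi(H^*)+\lambda(H^*(Y)-b)\le0\qquad\text{for all } H\in G_b \text{ and all real }\lambda .$$

Since $\lambda$ is arbitrary, $H^*(Y)=b$. Since $H$ is arbitrary, $H^*\in\Phi$.

By compactness, every subsequence therefore has a further subsequence along which

$$\Psi(H^s)\to\max_{G_b}\Psi,\qquad H^s(Y)\to b,\qquad \|g(H^s)-g^*\|\to0 .$$

By Lemma 1, $g^*$ does not depend on the subsequence, so these limits hold along the whole sequence. This proves assertion 1), and shows that $f_s$ and $p_s$ converge in norm to $g^*$.

**4. The levels.** Let $c$ be an accumulation point of $c^s$, and hence of $z_s$. By Lemma 1, it remains to verify (6).

Suppose that $H^\Delta\{g^*\ge c\}<\beta$. By continuity of the finite measure $H^\Delta$, there is $\varepsilon>0$ with

$$\kappa=\beta-H^\Delta\{g^*>c-3\varepsilon\}>0 .$$

Let $s$ be so large that $\|p_s-g^*\|\le\varepsilon$ and $m\rho_s\le\varepsilon$. If $z_s\ge c-2\varepsilon$, then $\{p_s>z_s\}\subset\{g^*>c-3\varepsilon\}$ up to a null set, so $v_s\le-\kappa$. Otherwise $z_{s+1}\le c-\varepsilon$. Thus

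$$z_{s+1}\le\max\{c-\varepsilon,\ z_s-\kappa\rho_s\}.$$

Lemma 2 gives $\limsup z_s\le c-\varepsilon$, a contradiction.

Suppose instead that $H^\Delta\{g^*>c\}>\beta$. Choose $\varepsilon>0$ with $\kappa=H^\Delta\{g^*>c+3\varepsilon\}-\beta>0$. For large $s$, if $z_s\le c+2\varepsilon$ then $v_s\ge\kappa$, and otherwise $z_{s+1}\ge c+\varepsilon$. Lemma 2 applied to $-z_s$ gives $\liminf z_s\ge c+\varepsilon$, again a contradiction.

Hence (6) holds, and assertion 2) follows. ∎

## 4. GRADIENTS DEPENDING ON FINITELY MANY MOMENTS

In sampling problems the gradient typically has the form

$$g(H)=Q(\mu(H)),\qquad \mu(H)=\int_Yq\,dH\in R^n. \tag{15}$$

For this case, section 4 of [1] avoids storing $H^s$ by taking

$$f_s=Q(w^s),\qquad w^{s+1}=(1-\alpha_s)w^s+\alpha_s\big(\mu(\bar H^s)+\zeta^s\big), \tag{16}$$

where $\zeta^s$ is a sampling error. Convergence of this version, the subject of Theorem 4 of [1], follows by the same treatment of the noise.

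**THEOREM 2.** Let conditions 1, 2, 5 and 6 of Theorem 1 hold, together with (15), (16) and the following:

1. The components of $q$ belong to $L_\infty$ and are $|H^l|$-integrable.

2. $Q:R^n\to L_\infty$ is continuous.

3. The $\zeta^s$ are martingale differences with $\sup_sE|\zeta^s|^2<\infty$.

Then $w^s-\mu(H^s)\to0$ almost surely, and all conclusions of Theorem 1 hold.

**PROOF.** The map $\mu$ is continuous and bounded on $G$, and $\mu(H^{s+1})-\mu(H^s)\to0$ because $\alpha_s\to0$. The map $Q$ is bounded and uniformly continuous on bounded sets. This gives condition 3 of Theorem 1.

Since $\sum\alpha_s^2<\infty$, the tails $\tau_s=\sum_{i\ge s}\alpha_i\zeta^i$ exist and tend to zero almost surely. By (9) and (16), the vectors $d_s=w^s-\mu(H^s)+\tau_s$ satisfy

$$d_{s+1}=(1-\alpha_s)d_s+\alpha_s\tau_s .$$

Lemma 2 applied to $|d_s|$ shows that $w^s-\mu(H^s)\to0$. The properties of $Q$ just noted then give condition 4, and Theorem 1 applies. ∎
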